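# A Polynomial-Time Approach to Nonparametric Mixture of Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixture of linear regression (random coefficient) model with $p$ Gaussian covariates, in which each observation has its own coefficient vector and noise level, drawn from an unknown distribution $G^*$. Existing guarantees either deteriorate exponentially with $p$ or require $G^*$ to have few atoms. We show that neither restriction is needed. For every $G^*$ with a finite fourth moment, we estimate the oracle posterior mean of each individual's coefficient vector to mean squared error $\epsilon$, in polynomial time, from $p\cdot\mathrm{poly}(R/\epsilon)$ observations, where $R$ is the signal-to-noise ratio. Order $pR$ observations are necessary. The same resources suffice to estimate the conditional density of the response, and each individual's posterior predictive distribution, in total variation. For these two tasks it is enough that most of $G^*$ lies in polynomially many balls of polynomial radius, which may be exponentially far apart.

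## 1 Introduction

Let $Y$ be a real response and $X$ a vector of $p$ covariates. The mixture of linear regression model gives each individual its own regression:
$$Y=X^\top\beta+\sigma Z,\qquad \theta=(\beta,\sigma)\sim G^*,\quad X\sim\mu,\quad Z\sim N(0,1),\tag{1}$$
with $\theta,X,Z$ independent. Throughout, $\mu=N(0,I_p)$; a known covariance can be removed by whitening. We assume a known positive lower bound on $\sigma$ and scale $Y$ so that $\sigma\ge1$. Thus $G^*$ is an unknown probability measure on $\Theta=\mathbb R^p\times[1,\infty)$, and a common noise level is a special case. Writing $\phi_\sigma$ for the $N(0,\sigma^2)$ density, the conditional density of $Y$ is
$$f_x(y)=\int\phi_\sigma(y-x^\top\beta)\,dG^*(\theta).$$

The data are $n$ independent draws $(x_i,y_i)$ from (1), with unobserved parameters $\theta^i=(\beta^i,\sigma^i)$. An oracle who knew $G^*$ would estimate $\beta^i$ by $\hat\beta^i_{\rm OB}=\beta_{\rm OB}(x_i,y_i)$, where
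$$\beta_{\rm OB}(x,y)=\frac{\Psi(x,y)}{f_x(y)},\qquad \Psi(x,y)=\int\beta\,\phi_\sigma(y-x^\top\beta)\,dG^*(\theta).\tag{2}$$
The oracle could also predict how the same individual would respond at other covariate values. The responses $\mathbf y=(y^{(1)},\dots,y^{(q)})$ of one individual at $\mathbf x=(x^{(1)},\dots,x^{(q)})$ have joint density
$$f^{(q)}(\mathbf x,\mathbf y)=\int\prod_{l=1}^q\phi_\sigma\big(y^{(l)}-\beta^\top x^{(l)}\big)\,dG^*(\theta),\tag{3}$$
and conditioning on the first response gives the posterior predictive density. Our goal is to imitate this oracle when $p$ is large, $G^*$ is arbitrary, and each individual is observed once.

Nonparametric work on (1) goes back to Beran and Hall (1992); see also Hoderlein, Klemelä and Mammen (2010). Jiang and Guntuboyina (2025) estimate $G^*$ by the nonparametric maximum likelihood estimator (NPMLE), and they identify individual inference through (2) as the model's chief attraction. They prove a squared Hellinger bound of order $(\log n)^{p+1}/n$ for $f_x$, which is informative only when $n$ is exponential in $p$. They assess their exemplar algorithm and their estimates of (2) numerically. They also observe that performance degrades as $p$ grows, and they suggest allowing only a few coefficients to be random.

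A separate literature treats large $p$ under Gaussian design when $G^*$ has $k$ atoms. Its running times have fallen from exponential in $k$ (Li and Liang, 2018) to subexponential (Chen, Li and Song, 2020), quasi-polynomial (Diakonikolas and Kane, 2020) and polynomial (Diakonikolas and Kane, 2025; Cao, Qi and Wang, 2026). These guarantees do not cover a continuous $G^*$.

We show that the fully nonparametric problem can be solved in polynomial time, with a sample size linear in $p$. All coefficients may be random and arbitrarily dependent, and the noise level may depend on them. The procedure estimates (2) and (3) directly, without estimating $G^*$, so it is an $f$-modeling method in the terminology of Efron (2014).

Section 2 describes the estimators. Section 3 states their guarantees and a lower bound. Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Estimation and Computation

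The letter $C$ denotes absolute constants, and $\mathrm i=\sqrt{-1}$. We identify $b\in\mathbb R^p$ with $(b,0)$, so that $\|\theta-b\|^2=\|\beta-b\|^2+\sigma^2$ and
$$Y-X^\top b\mid\theta\ \sim\ N(0,\|\theta-b\|^2).\tag{4}$$
For a scalar or vector function $\Phi(\mathbf x,\mathbf y)$, put $\|\Phi\|_1=\iint\|\Phi(\mathbf x,\mathbf y)\|\,d\mathbf y\,d\mu^{\otimes q}(\mathbf x)$.

**The target.** We first estimate the part of the mixture within distance about $D\ge1$ of the origin. Let
$$\omega(\theta)=e^{-\|\theta\|^2/(2D^2)},\qquad dH=\omega\,dG^*,\qquad\chi(\theta)=(1,\beta/D)\in\mathbb R^{p+1},$$
and define $F=(F_0,F_1)$, with values in $\mathbb R\times\mathbb R^p$, by
$$F(\mathbf x,\mathbf y)=\int\chi(\theta)\prod_{l=1}^q\phi_\sigma\big(y^{(l)}-\beta^\top x^{(l)}\big)\,dH(\theta).\tag{5}$$
For large $D$, $F_0$ approximates $f^{(q)}$. When $q=1$, $DF_1$ approximates $\Psi$. For every $q$, we recover $F$ by Fourier inversion from the functions
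$$g_j(x)=\int\chi(\theta)\exp\big(\mathrm i\sqrt{j\delta}\,x^\top\beta-j\delta\sigma^2/2\big)\,dH(\theta),\qquad j=0,1,\dots,N,$$
where $\delta$ is a small step size.

**Splitting the covariate.** Given weights $\lambda_l$, put $t=(\sum_l\lambda_l^2)^{1/2}$. To *split* $x$ with these weights, draw independent $\xi_l\sim\mu$ and set
$$z_l=\xi_l+\frac{\lambda_l}{t}\Big(x-\sum_{l'}\frac{\lambda_{l'}}t\,\xi_{l'}\Big).$$
Then $\sum_l\lambda_lz_l=tx$. When $X\sim\mu$ is split, the $z_l$ are independent with law $\mu$ and independent of $(\theta,Z)$. Let $h(z)=(1,-\mathrm iz)\in\mathbb C^{p+1}$. Since $\mathbb E[z e^{\mathrm i\lambda z^\top\beta}]=\mathrm i\lambda\beta e^{-\lambda^2\|\beta\|^2/2}$ for $z\sim\mu$, we get
$$\mathbb E\Big[e^{\mathrm itY}\bigotimes_lh(z_l)\,\Big|\,\theta\Big]=\bigotimes_l\Big(e^{-\lambda_l^2\|\theta\|^2/2}\,(1,\lambda_l\beta)\Big).\tag{6}$$
The coordinates of $\bigotimes_lh(z_l)$ are orthonormal and $|e^{\mathrm itY}|=1$. One observation therefore gives an unbiased estimate of a tensor of any order, with variance at most one in every direction.

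**Compression.** This tensor is too large to store, so we compress it after each factor. For real matrices $U_j$ with at most $r$ orthonormal columns, define
$$a_0=1,\qquad u_j=a_{j-1}\otimes h(z_j),\qquad a_j=U_j^\top u_j.$$
Primes denote the same functions of a second sequence $z_1',z_2',\dots$. The matrices $U_j$ are learned by principal component analysis. In each step below, $t$ refers to the split made in that step.

> **Algorithm 1 (local estimator).**
>
> **Input:** an integer $q\ge1$, a radius $D\ge1$ and an accuracy $\epsilon\in(0,1]$. With the absolute constant $C_0$ of Lemma 2, set
> $$A=\lceil4qD/\epsilon\rceil,\quad J=(2A^2+1)^q,\quad K=JA^6,\quad N=qKA^4,$$
> $$\delta=\pi^2/(KA^2),\quad r=C_0NJA^2,\quad m=(p+1)r^7.$$
>
> 1. For $j=1,\dots,N$, take $m$ new observations. Split each $x$ with weights $(1/D,\sqrt\delta,\dots,\sqrt\delta)$ into $z_0,z_1,\dots,z_j,z_1',\dots,z_j'$. Let $\hat S_j$ be the average of
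> $$\tfrac12\operatorname{Re}\big\{e^{\mathrm ity}(u_ju_j'^\top+u_j'u_j^\top)\big\}\,\mathbf 1\{\|a_{j-1}\|\|a_{j-1}'\|\le r^2\}.$$
> Let $U_j$ consist of orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat S_j$ (all of them, if there are fewer).
> 2. For $j=0,\dots,N$, take $m$ new observations. Split each $x$ with weights $(1/D,\sqrt\delta,\dots,\sqrt\delta)$ into $z_0,\dots,z_j$. Let $\hat C_j$ be the average of $e^{\mathrm ity}h(z_0)a_j^\top$.
> 3. Define $\hat g_j(x)=\hat C_j\overline{a_j}$, where $a_j$ is computed by splitting $x$ with $j$ weights equal to $\sqrt\delta$. The vectors $\xi_l$ for these splits are drawn once and stored.
>
> **Output:** with $x_\nu=\sum_l\nu_lx^{(l)}/\|\nu\|$ (arbitrary for $\nu=0$, since $\hat g_0$ is constant),
> $$\hat F(\mathbf x,\mathbf y)=\frac{\mathbf 1\{\|\mathbf y\|_\infty\le A\}}{(2A)^q}\operatorname{Re}\sum_{\nu\in\mathbb Z^q,\ \|\nu\|_\infty\le A^2}\hat g_{K\|\nu\|^2}(x_\nu)\,e^{-\mathrm i\pi\nu^\top\mathbf y/A}.$$

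Operations are counted in real arithmetic, as described in Section 4.1.

**Proposition 1.** *For every probability measure $G^*$ on $\Theta$, Algorithm 1 satisfies $\mathbb E\|\hat F-F\|_1\le\epsilon$. It uses at most $pA^{Cq}$ observations and $p^3A^{Cq}$ operations, and one evaluation of $\hat F$ takes at most $pA^{Cq}$ operations.*

**Posterior means as exemplars.** The cost of Algorithm 1 is polynomial in $D$, which is too much when $G^*$ has widely separated clusters. In that case we run it around each point of a list of *exemplars*. The exemplars are estimated posterior means of individual observations. We first compute them with heavy artificial noise, and then halve this noise repeatedly.

> **Algorithm 2 (exemplar estimator).**
>
> **Input:** integers $q,k,B\ge1$, a radius $R\ge1$ and an accuracy $\epsilon\in(0,1/2]$. Set
> $$\alpha=\frac\epsilon{2k},\quad\zeta=\frac\epsilon{10B},\quad\Lambda=\frac{400}\alpha,\quad M=\Big\lceil\frac2\alpha\log\frac k\zeta\Big\rceil,\quad D=44M\Lambda,\quad D'=\frac{2M\Lambda R}{\zeta^2}.$$
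>
> 1. Start with the list $\mathcal L=\{0\}$. For $s=B,B-1,\dots,1$, put $\tau=2^sR$ and do the following. For each new observation write $\tilde y=y/\tau+Z'$, with an independent $Z'\sim N(0,1)$.
>    - For each $b\in\mathcal L$, run Algorithm 1 on new pairs $(x,\tilde y-x^\top b/\tau)$ with input $(1,D,\zeta\alpha/(40MD))$. Call the output $\hat F^b$.
>    - For each of $M$ new observations, choose the $b\in\mathcal L$ minimizing $|\tilde y-x^\top b/\tau|$. Compute $b+\tau D\hat F_1^b/\hat F_0^b$ at $(x,\tilde y-x^\top b/\tau)$, taking $b$ if the denominator is not positive. Replace $\mathcal L$ by these $M$ points.
> 2. For each $b\in\mathcal L$, run Algorithm 1 on new pairs $(x,y-x^\top b)$ with input $(q,D',\zeta/M)$. Let $\hat f^b(\mathbf x,\mathbf y)$ be the first coordinate of its output, evaluated at $\mathbf x$ and the residuals $y^{(l)}-b^\top x^{(l)}$.
>
> **Output:** $\hat f^{(q)}=\max(0,\max_{b\in\mathcal L}\hat f^b)$.

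## 3 Theoretical Accuracy Results

Expectations below include the internal randomness of the algorithms. We begin with the individual coefficients, under the moment condition
$$\int(\|\beta\|^2+\sigma^2)^2\,dG^*(\theta)\le R^4.\tag{7}$$
Since $\sigma\ge1$, the number $R$ measures the signal-to-noise ratio.

Put $\gamma=\sqrt\epsilon/(4R)$. Divide the sample into halves, and run Algorithm 1 on each half with $q=1$, $D=R/\gamma^6$ and accuracy $\gamma^{12}$. For individual $i$, evaluate $D\hat F_1/\hat F_0$ at $(x_i,y_i)$, using the half that does not contain $i$. Let $\hat\beta^i_{\rm EB}$ be the projection of this vector onto the ball of radius $R/\gamma$ about the origin, or zero if $\hat F_0\le0$.

**Theorem 1 (Empirical Bayes accuracy).** *There is an absolute constant $C$ such that the following holds for every $p\ge1$, every $\epsilon\in(0,1/2]$ and every $G^*$ satisfying (7). If $n\ge p(R/\epsilon)^C$, then*
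$$\mathbb E\big\|\hat\beta^i_{\rm EB}-\hat\beta^i_{\rm OB}\big\|^2\le\epsilon\qquad\text{for }i=1,\dots,n.$$
*All $n$ estimates are computed in at most $(p^3+np)(R/\epsilon)^C$ operations.*

The left side equals the regret $\mathbb E\|\hat\beta^i_{\rm EB}-\beta^i\|^2-\mathbb E\|\hat\beta^i_{\rm OB}-\beta^i\|^2$. It is a sum over all $p$ coordinates, with no division by $p$. For fixed $R$, the regret can therefore be made to vanish whenever $n/p\to\infty$, uniformly over $G^*$.

The next result needs no moment condition. Let $\eta$ be the mass that cannot be covered by $k$ balls of radius $R$:
$$\eta=\inf\Big\{G^*\big(\theta:\min_{l\le k}\|\theta-c_l\|>R\big)\ :\ c_1,\dots,c_k\in\mathbb R^p,\ \|c_l\|\le2^BR\Big\}.$$

**Theorem 2 (Conditional and predictive density accuracy).** *For every probability measure $G^*$ on $\Theta$, Algorithm 2 satisfies*
$$\mathbb E\big\|\hat f^{(q)}-f^{(q)}\big\|_1\le\epsilon+\eta.\tag{8}$$
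*With $\Gamma=(qkBR/\epsilon)^{Cq}$, it uses at most $p\Gamma$ observations and $p^3\Gamma$ operations, and one evaluation takes at most $p\Gamma$ operations.*

*For $q\ge2$, let $\pi^*$ and $\hat\pi$ be obtained by normalizing $f^{(q)}$ and $\hat f^{(q)}$ as densities of $(y^{(2)},\dots,y^{(q)})$. If $(x^{(1)},y^{(1)})$ is a new draw from (1) and $x^{(2)},\dots,x^{(q)}$ are independent draws from $\mu$, then*
$$\mathbb E\int|\hat\pi-\pi^*|\le2(\epsilon+\eta).\tag{9}$$

For $q=1$, the bound (8) also controls the random design squared Hellinger loss, because $(\sqrt a-\sqrt b)^2\le|a-b|$. Three cases show the scope of the theorem.

- If $\int\|\theta\|^2dG^*\le R_0^2$, take $k=B=1$ and $R=R_0/\sqrt\epsilon$. Then $\eta\le\epsilon$, however many atoms $G^*$ has.
- If $\beta$ takes $k$ values of norm at most $2^BR$ and $\sigma\le R$, then $\eta=0$. No separation or lower bound on the weights is needed, and the cost is polylogarithmic in the size of the coefficients.
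- If some coefficients are nonrandom and possibly very large, they are absorbed into the centers $c_l$. There is no need to know which ones they are.

Linear dependence on $p$ and polynomial dependence on $R$ cannot be avoided in Theorem 1, even with unlimited computation.

**Theorem 3 (Lower bound).** *Let $p\ge8$, $R\ge240$ and $n\le pR/4000$. For any estimators $\hat\beta^1,\dots,\hat\beta^n$, there is a $G^*$ satisfying (7), with $\sigma\equiv1$, such that*
$$\frac1n\sum_{i=1}^n\mathbb E\big\|\hat\beta^i-\hat\beta^i_{\rm OB}\big\|^2\ge\frac{R^2}{2304}.$$

**Relation to Existing Results:** To our knowledge, Theorems 1 and 2 are the first guarantees for these tasks that are polynomial in $p$, $R$ and $1/\epsilon$ for an arbitrary mixing distribution. For fixed $p$, the Hellinger rate of Jiang and Guntuboyina (2025) is much faster than ours, and it holds for every bounded design. Posterior means such as (2) are related to derivatives of the conditional distribution by Hoderlein and Mammen (2007), and they are estimated in fixed dimension by Gaillac (2023). Song, Lee and Ng (2026) prove regret consistency of the NPMLE for panel data.

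The closest algorithmic results concern $k$ atoms and a common noise level. For $\|\beta\|\le1$, Diakonikolas and Kane (2025) estimate the density in time $\mathrm{poly}(p,k)(1/\epsilon)^{O(\sigma^{-2})}$. Cao, Qi and Wang (2026) improve this to $\mathrm{poly}(p,k,1/\epsilon)$. Their theorem needs neither $B$ nor bounds on $\sigma$, and in these respects it is stronger than the finite case of Theorem 2. Discretizing $G^*$ does not reduce our problem to theirs. Replacing $G^*$ by $k$ sampled atoms typically changes each observation by order $1/k$ in squared Hellinger distance, while their algorithms use far more than $k$ observations.

Several ingredients come from earlier work.

- Compressing moment tensors one order at a time is due to Liu and Li (2022) and Diakonikolas and Kane (2025).
- A similar sweep is used in quantum state tomography by Cramer et al. (2010). Bakshi et al. (2025) analyze it without assuming low rank.
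- Chen, Li and Song (2020) use Fourier transforms of the response. Cao, Qi and Wang (2026) use a bounded function of the response to control variances.
- Shrinking a cover and then estimating locally is the plan of Diakonikolas and Kane (2020) and Cao, Qi and Wang (2026).
- Splitting a Gaussian vector is a standard device; see Neufeld et al. (2024).

Our proof combines (6) with a bound showing that compression costs only the *largest* discarded eigenvalue (Lemma 1). This matters because, for continuous $G^*$, the discarded eigenvalues may hold almost the entire trace.

## 4 Discussion

### 4.1 On Computation

We count an arithmetic operation, an elementary function evaluation or a Gaussian draw as one operation. A symmetric eigendecomposition of order $d$ counts as $d^3$ operations. It need not be exact: the proof is unchanged if $U_j$ comes from a symmetric matrix within $1/r$ of $\hat S_j$ in operator norm.

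Our tuning parameters were chosen to keep the proofs short, and the resulting exponent $C$ is large. The theorems establish polynomial complexity. We do not claim that the algorithms are practical with these parameters, and we report no experiments.

### 4.2 Unresolved Questions

**Sharp exponents.** Theorems 1 and 3 match in $p$. We do not know the best exponents of $R$ and $1/\epsilon$, or whether they can be attained in polynomial time.

**Other designs.** Identity (6) uses centered Gaussian covariates. A random intercept is not covered: it multiplies (6) by a complex phase, so the matrices $\hat S_j$ no longer estimate positive semidefinite ones.

**The mixing distribution.** Our procedures do not return an estimate of $G^*$, and they do not compute the NPMLE.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

With $v=\|\theta\|^2/D^2$ we have $\|\chi\|^2\le1+v$ and $\omega=e^{-v/2}$. Maximizing over $v\ge0$ gives, for every $G^*$,
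$$\int\|\chi\|\,dH\le1,\qquad\int\|\chi\|^2dH\le2,\qquad\int\|\chi\|\,\|\theta\|^2dH\le2D^2.\tag{10}$$

**Lemma 1.** *For square integrable functions $w$ and $\varphi$ on $\Theta$ with values in real Euclidean spaces,*
$$\Big\|\int w\otimes\varphi\,dH\Big\|^2\le\Big\|\int ww^\top dH\Big\|_{\rm op}\int\|\varphi\|^2dH.$$

**Proof.** Let $T$ be a matrix of Frobenius norm one. By the Cauchy–Schwarz inequality,
$$\Big(\int w^\top T\varphi\,dH\Big)^2\le\operatorname{tr}\Big(T^\top\Big(\int ww^\top dH\Big)T\Big)\int\|\varphi\|^2dH.$$
The trace is at most $\|\int ww^\top dH\|_{\rm op}$. Take the supremum over $T$. ∎

**Lemma 2.** *There is an absolute integer constant $C_0$ with the following property. For any integers $N,r\ge1$, any $\delta>0$, and $m=(p+1)r^7$, Steps 1–3 of Algorithm 1 give*
$$\mathbb E\int\|\hat g_j-g_j\|^2d\mu\le2N\delta^2D^4+C_0N/r,\qquad0\le j\le N.$$

**Proof.** Put $\psi(\theta)=e^{-\delta\|\theta\|^2/2}(1,\sqrt\delta\beta)$, so that $\|\psi\|\le1$. Define real vector functions of $\theta$ by
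$$v_0=1,\qquad v_j=U_j^\top(v_{j-1}\otimes\psi),\qquad w_j=(I-U_jU_j^\top)(v_{j-1}\otimes\psi).$$
Thus $v_j$ is the part retained at step $j$, and $w_j$ is the part discarded. Since $\|v_j\|\le1$, the matrix
$$S_j=\int(v_{j-1}\otimes\psi)(v_{j-1}\otimes\psi)^\top dH$$
is positive semidefinite with trace at most one. Let $C_j=\int\chi v_j^\top dH$.

Hold the matrices $U_l$ fixed and consider a new observation. From $\mathbb E[h(z)h(z)^*]=I$ and induction, $\mathbb E[u_ju_j^*]=I$ and $\mathbb E[a_ja_j^*]=I$. The vector $a_j$ is a linear image of $h(z_1)\otimes\dots\otimes h(z_j)$, and $v_j$ is the same image of $\psi^{\otimes j}$. The weight $1/D$ contributes the factor $\omega\chi$ to (6), and its first coordinate is $\omega$. Applying (6) to the splits of Steps 1, 2 and 3, respectively, gives
$$\mathbb E[e^{\mathrm itY}u_ju_j'^\top]=S_j,\qquad\mathbb E[e^{\mathrm itY}h(z_0)a_j^\top]=C_j,\qquad\mathbb E[g_j(X)a_j^\top]=C_j.\tag{11}$$
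The last identity uses $g_j(X)=\int\chi\,\mathbb E[e^{\mathrm itY}\mid X,\theta]\,dH$ with $t=\sqrt{j\delta}$.

*The discarded part.* Condition on $U_1,\dots,U_{j-1}$, and let $e$ be a real unit vector. By Markov's inequality, the indicator in Step 1 vanishes with probability at most $r^{-2}$. By independence, $\mathbb E[|e^\top u_j|^2|e^\top u_j'|^2]=1$. The Cauchy–Schwarz inequality and (11) then give
$$|e^\top(\mathbb E\hat S_j-S_j)e|\le1/r.$$

Given $a_{j-1}$, we can write $e^\top u_j=c^\top h(z_j)$ with $\|c\|\le\|a_{j-1}\|$. Its modulus therefore has sub-Gaussian norm at most $C\|a_{j-1}\|$, and likewise for $u_j'$. Because of the indicator, each summand of $e^\top\hat S_je$ has sub-exponential norm at most $Cr^2$.

We use two standard facts (Vershynin, 2018, Sections 2.8 and 4.4).

- An average of $m$ independent variables with sub-exponential norm at most $L$ deviates from its mean by more than $Ls$ with probability at most $2\exp(-m\min(s,s^2)/C)$.
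- The norm of a symmetric matrix of order $d$ is at most twice the largest absolute value of its quadratic form over a fixed set of at most $9^d$ unit vectors.

Here $d\le r(p+1)$, so $d/m\le r^{-6}$. A union bound and integration of the tail give
$$\mathbb E\|\hat S_j-\mathbb E\hat S_j\|_{\rm op}\le Cr^2\big(\sqrt{d/m}+d/m\big)\le C/r.$$

The $(r+1)$-th largest eigenvalue of $S_j$ is at most $1/r$, since $\operatorname{tr}S_j\le1$. By Weyl's inequality, every unit vector $e$ orthogonal to the columns of $U_j$ satisfies $e^\top S_je\le1/r+2\|\hat S_j-S_j\|_{\rm op}$. Hence
$$\rho_j:=\Big\|\int w_jw_j^\top dH\Big\|_{\rm op}\quad\text{satisfies}\quad\mathbb E\rho_j\le C/r.\tag{12}$$

*The approximation error.* Now condition on Steps 1 and 2, and average over $X$ and the vectors $\xi_l$ of Step 3. The coordinates of $\overline{a_j}$ are orthonormal, and by (11) the coefficients of $g_j$ on them form $C_j$. Therefore
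$$\mathbb E\|\hat g_j(X)-g_j(X)\|^2=\Big(\mathbb E\|g_j(X)\|^2-\|C_j\|_{\rm F}^2\Big)+\|\hat C_j-C_j\|_{\rm F}^2.\tag{13}$$
By (11), the last term has expectation at most $(p+1)r/m\le1/r$.

For the first term, define
$$\kappa(\theta,\theta')=e^{-\delta(\|\theta\|^2+\|\theta'\|^2)/2}\,e^{\delta\beta^\top\beta'},$$
$$\kappa_1(\theta,\theta')=\langle\psi(\theta),\psi(\theta')\rangle=e^{-\delta(\|\theta\|^2+\|\theta'\|^2)/2}\,(1+\delta\beta^\top\beta').$$
In the rest of this proof, a prime on a function means evaluation at $\theta'$. Integrating over $X$ shows that the first term of (13) equals
$$\iint\langle\chi,\chi'\rangle\big(\kappa^j-\langle v_j,v_j'\rangle\big)\,dH\,dH.\tag{14}$$

Both kernels are bounded by one in absolute value. From $|e^s-1-s|\le s^2e^{|s|}/2$ and $2|\beta^\top\beta'|\le\|\theta\|^2+\|\theta'\|^2$, we get
$$|\kappa^j-\kappa_1^j|\le j|\kappa-\kappa_1|\le\tfrac12j\delta^2\|\beta\|^2\|\beta'\|^2.$$
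By (10), replacing $\kappa$ with $\kappa_1$ changes (14) by at most $2j\delta^2D^4$.

Orthogonal decomposition gives $\langle v_{l-1},v_{l-1}'\rangle\kappa_1=\langle v_l,v_l'\rangle+\langle w_l,w_l'\rangle$. Telescoping,
$$\kappa_1^j-\langle v_j,v_j'\rangle=\sum_{l=1}^j\langle w_l,w_l'\rangle\,\kappa_1^{j-l}.$$
After the replacement, (14) therefore equals
$$\sum_{l=1}^j\Big\|\int w_l\otimes\psi^{\otimes(j-l)}\otimes\chi\,dH\Big\|^2\le2\sum_{l=1}^j\rho_l,$$
by Lemma 1 and (10). Taking expectations and using (12) proves the lemma. ∎

**Proof of Proposition 1.** For $\nu\in\mathbb Z^q$ and $j=K\|\nu\|^2$, we have $j\delta=\pi^2\|\nu\|^2/A^2$. Hence
$$g^\nu(\mathbf x):=\int e^{\mathrm i\pi\nu^\top\mathbf y/A}F(\mathbf x,\mathbf y)\,d\mathbf y=g_j(x_\nu),$$
where the formula for $g_j$ is used for all $j\ge0$. Also $x_\nu\sim\mu$ for $\nu\ne0$, and $j\le N$ when $\|\nu\|_\infty\le A^2$.

Let $Q=[-A,A]^q$, and let $F^\circ(\mathbf x,\mathbf y)=\mathbf 1_Q(\mathbf y)\sum_{\nu\in\mathbb Z^q}F(\mathbf x,\mathbf y+2A\nu)$ be the periodization of $F$. By (4), Chebyshev's inequality and (10),
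$$\|F^\circ-F\|_1\le2\|\mathbf 1_{Q^c}F\|_1\le\frac{2q}{A^2}\int\|\chi\|\|\theta\|^2dH\le\frac{4qD^2}{A^2}\le\frac\epsilon4.$$

On $Q$, the Fourier series of $F^\circ$ is $(2A)^{-q}\sum_\nu g^\nu e^{-\mathrm i\pi\nu^\top\mathbf y/A}$. Since $F^\circ$ is real, taking the real part in $\hat F$ can only reduce the error. Since $\sigma\ge1$, (10) gives $\|g^\nu\|\le e^{-\pi^2\|\nu\|^2/(2A^2)}$. The Cauchy–Schwarz inequality, Parseval's identity and Lemma 2 now yield
$$\big(\mathbb E\|\hat F-F^\circ\|_1\big)^2\le2JN\delta^2D^4+\frac{C_0JN}r+\sum_{\|\nu\|_\infty>A^2}e^{-\pi^2\|\nu\|^2/A^2}.$$

The first term equals $2\pi^4qD^4/A^6\le A^{-2}$, and the second equals $A^{-2}$. Because $\sum_{l\in\mathbb Z}e^{-\pi^2l^2/(2A^2)}\le1+A\le e^A$ and $q\le A$, the third is at most $e^{-\pi^2A^2/2+qA}\le A^{-2}$. Thus
$$\mathbb E\|\hat F-F\|_1\le\sqrt3/A+\epsilon/4\le\epsilon.$$

Finally, $J,N,r\le A^{Cq}$. The algorithm uses $(2N+1)m$ observations, and each costs $O(Nr^2p+r^2p^2)$ operations. There are $N$ eigendecompositions of order at most $r(p+1)$. An evaluation costs $O(JNr^2p)$ operations. ∎

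### A.2 Proof of Theorem 1

Fix $i$ and write $(x,y)=(x_i,y_i)$. This pair is independent of the $\hat F$ applied to it. Put $\hat f=\hat F_0$, $\hat\Psi=D\hat F_1$ and
$$E=|\hat f-f|+\|\hat\Psi-\Psi\|/R.$$
Since $1-\omega\le\|\theta\|^2/(2D^2)$, condition (7) gives $\|F_0-f\|_1\le\gamma^{12}/2$ and $\|DF_1-\Psi\|_1\le R\gamma^{12}/2$. With Proposition 1,
$$\mathbb E\frac{E(x,y)}{f_x(y)}=\mathbb E\|E\|_1\le\gamma^6+2\gamma^{12}\le2\gamma^6.$$

Let $T=R/\gamma$. We bound the loss $\|\hat\beta^i_{\rm EB}-\beta_{\rm OB}\|^2$ on three events.

1. Suppose $\|\beta_{\rm OB}\|\le T$ and $E\le\gamma^2f$. Then $\hat f\ge f/2$ and
$$\Big\|\frac{\hat\Psi}{\hat f}-\beta_{\rm OB}\Big\|=\frac{\|(\hat\Psi-\Psi)-\beta_{\rm OB}(\hat f-f)\|}{\hat f}\le\frac{2TE}f\le2R\gamma.$$
Projection onto a ball containing $\beta_{\rm OB}$ does not increase this distance. The loss is at most $4R^2\gamma^2$.
2. Suppose $\|\beta_{\rm OB}\|\le T$ and $E>\gamma^2f$. The loss is at most $4T^2$, and the event has probability at most $2\gamma^4$. It contributes at most $8R^2\gamma^2$.
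3. Suppose $\|\beta_{\rm OB}\|>T$. The loss is at most $4\|\beta_{\rm OB}\|^4/T^2$. By Jensen's inequality, $\mathbb E\|\beta_{\rm OB}\|^4\le R^4$, so this event contributes at most $4R^2\gamma^2$.

The total is $16R^2\gamma^2=\epsilon$. The sample size and operation count follow from Proposition 1, because $A=\lceil4R\gamma^{-18}\rceil\le(R/\epsilon)^C$. ∎

### A.3 Proof of Theorem 2

Fix centers $c_1,\dots,c_k$ of norm at most $2^BR$, and let $\mathcal B_l=\{\theta:\|\theta-c_l\|\le R\}$. It suffices to prove (8) with $\eta$ equal to the mass outside these balls. Call $l$ *heavy* if $G^*(\mathcal B_l)\ge\alpha$. Call a list *$\rho$-accurate* if every heavy $c_l$ is within distance $\rho$ of it. We use repeatedly that, by (4),
$$\mathbb P\{|Y-X^\top b|\le W\mid\theta\}\le W/\|\theta-b\|.\tag{15}$$

**Lemma 3.** *If $\mathcal L$ is $\Lambda\tau$-accurate at the start of a round of Algorithm 2, then the new list is $\Lambda\tau/2$-accurate with conditional probability at least $1-2\zeta$.*

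**Proof.** The pairs $(x,\tilde y)$ follow (1) with parameter $(\beta/\tau,(1+\sigma^2/\tau^2)^{1/2})\in\Theta$. We work in these units, dividing centers and exemplars by $\tau$ and dropping tildes. Let $G$ be the law of the new parameter. Regard $\hat F^b$ and its target as functions of $(x,y)$, so that the target is
$$F^b(x,y)=\int\Big(1,\frac{\beta-b}D\Big)\phi_\sigma(y-x^\top\beta)\,e^{-\|\theta-b\|^2/(2D^2)}\,dG.$$
Put $E=\sum_{b\in\mathcal L}\|\hat F^b-F^b\|$. By Proposition 1 and Markov's inequality, $\|E\|_1\le\alpha/(40D)$ with probability at least $1-\zeta$. Condition on estimates for which this holds.

Fix a heavy $l$ with center $c$, and choose $b^*\in\mathcal L$ with $\|b^*-c\|\le\Lambda$. Let $G_l$ be the law of the new parameter for individuals from $\mathcal B_l$, and let $f_l(x,y)$ be their conditional response density. Then $G\ge\alpha G_l$. Since $\tau\ge R$, the measure $G_l$ is supported on $\{\|\theta-c\|\le2\}$. Define
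$$\Delta(x,y)=\mathbf 1\{|y-x^\top c|\le4\}\int\|\beta-c\|\,\phi_\sigma(y-x^\top\beta)\,dG.$$
By (15), $\|\Delta\|_1\le4$.

For a new individual $(\theta,x,y)$ with $\theta\sim G_l$, each of the following has probability at least $0.9$:

- (a) $|y-x^\top c|\le4$ and $|y-x^\top b^*|\le4\Lambda$;
- (b) $|y-x^\top b|\ge\|\theta-b\|/(10M)$ for all $b\in\mathcal L$;
- (c) $\Delta\le40f_l$;
- (d) $E\le\alpha f_l/(4D)$.

Indeed, (a) follows from (4), the bound $\|\theta-b^*\|\le2\Lambda$, and $\mathbb P(|Z|>2)<0.05$. Part (b) follows from (15). Parts (c) and (d) follow from Markov's inequality, since $\mathbb E[\Phi/f_l]=\|\Phi\|_1$ for $\Phi\ge0$.

Suppose all four hold, and let $b$ be the selected exemplar. By (a) and (b), $\|\theta-b\|\le40M\Lambda$. Hence $c$ and the whole support of $G_l$ lie within distance $D$ of $b$. This gives $F_0^b\ge\alpha f_l/2$, and then (d) gives $\hat F_0^b\ge\alpha f_l/4$. By (a), $\|DF_1^b+(b-c)F_0^b\|\le\Delta$. Therefore
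$$\Big\|b+\frac{D\hat F_1^b}{\hat F_0^b}-c\Big\|\le\frac{\Delta+2DE}{\hat F_0^b}\le\frac{41f_l}{\alpha f_l/4}\le\frac\Lambda2.$$

Each of the $M$ independent new exemplars is thus within $\Lambda/2$ of $c$ with probability at least $0.6\alpha$. All of them miss with probability at most $e^{-0.6\alpha M}\le\zeta/k$. A union bound over heavy $l$ completes the proof. ∎

**Proof of Theorem 2.** The initial list is $\Lambda2^BR$-accurate. By Lemma 3, the final list is $\Lambda R$-accurate except with probability $2B\zeta$.

Let $f^b$ be the target of $\hat f^b$. It is given by (3) with the additional weight $e^{-\|\theta-b\|^2/(2D'^2)}$, so $0\le f^b\le f^{(q)}$. Put $f^{\max}=\max_{b\in\mathcal L}f^b$. For any final list, Proposition 1 gives
$$\mathbb E\|\hat f^{(q)}-f^{\max}\|_1\le\sum_{b\in\mathcal L}\mathbb E\|\hat f^b-f^b\|_1\le\zeta.$$
We always have $\|f^{(q)}-f^{\max}\|_1\le1$.

Suppose now that the final list is $\Lambda R$-accurate. Let $W=2\Lambda R/\zeta$, and let $I_b$ be the event $|y^{(1)}-b^\top x^{(1)}|\le W$. Then
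$$0\le f^{(q)}-f^{\max}\le\sum_{b\in\mathcal L}\mathbf 1_{I_b}(f^{(q)}-f^b)+\mathbf 1\{\text{no }I_b\text{ occurs}\}\,f^{(q)}.$$
By (15) and $1-e^{-s^2/2}\le s$, each term of the sum has norm at most $W/D'=\zeta/M$.

Every $\theta$ in a heavy ball is within $2\Lambda R$ of some $b\in\mathcal L$. Given such a $\theta$, the event $I_b$ fails with probability at most $\zeta$, by (4). The mass outside the heavy balls is at most $\eta+k\alpha$. So the last term has norm at most $\eta+k\alpha+\zeta$. Altogether,
$$\mathbb E\|\hat f^{(q)}-f^{(q)}\|_1\le\eta+k\alpha+(3+2B)\zeta\le\eta+\epsilon,$$
which is (8).

There are at most $(B+1)M$ calls to Algorithm 1, each with $A\le(qkBR/\epsilon)^C$. This gives the resource bounds.

For (9), let $a$ and $\hat a$ be nonnegative functions with integrals $I>0$ and $\hat I$. Then
$$I\int\Big|\frac{\hat a}{\hat I}-\frac aI\Big|\le|I-\hat I|+\int|\hat a-a|\le2\int|\hat a-a|.$$
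If $\hat I=0$, the same bound holds with any density in place of $\hat a/\hat I$. Apply this to $f^{(q)}$ and $\hat f^{(q)}$ as functions of $(y^{(2)},\dots,y^{(q)})$, for which $I=f_{x^{(1)}}(y^{(1)})$. Integrate over $y^{(1)}$ and $\mathbf x$, and use (8). ∎

### A.4 Proof of Theorem 3

Put $s=R/3$ and $k=\lfloor R/240\rfloor\ge R/480$, so that $n\le kp/8$. Draw $b_1,\dots,b_k$ independently from $N(0,s^2I_p/p)$, and let $G^*$ be uniform on the points $(b_l,1)$. Let $\mathcal E$ be the event that (7) holds. Since $\mathbb E(\|b_l\|^2+1)^2\le6s^4$, Markov's inequality gives $\mathbb P(\mathcal E^c)\le6/81<0.1$. Fix $i$.

*The oracle is accurate.* Fix the atoms and write $\varphi_l=\phi_1(y-x^\top b_l)$. For $l\ne l'$,
$$\frac{\varphi_l\varphi_{l'}}{\sum_j\varphi_j}\le\frac12\sqrt{\varphi_l\varphi_{l'}},\qquad\big\|\sqrt{\varphi_l\varphi_{l'}}\big\|_1=\Big(1+\frac{\|b_l-b_{l'}\|^2}4\Big)^{-1/2}\le\frac2{\|b_l-b_{l'}\|}.$$
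Hence
$$\mathbb E\|\hat\beta^i_{\rm OB}-\beta^i\|\le\frac1k\sum_{l\ne l'}\|b_l-b_{l'}\|\,\Big\|\frac{\varphi_l\varphi_{l'}}{\sum_j\varphi_j}\Big\|_1\le k.$$
It follows that $\mathbb P\{\|\hat\beta^i_{\rm OB}-\beta^i\|>s/8\}\le8k/s\le0.1$.

*No estimator is accurate.* The number of individuals sharing the atom of individual $i$, including $i$, has mean at most $1+n/k\le p/4$. With probability at least $1/2$, it is at most $p/2$.

Condition on the covariates and on atom labels for which this holds. Let $\Pi$ project onto the orthogonal complement of those individuals' covariates. Its rank is $d\ge p/2\ge4$, and $\Pi\beta^i\sim N(0,s^2\Pi/p)$ is independent of all the responses. Among balls of a given radius, the centered one has the largest probability under a centered Gaussian law (Anderson, 1955). With a Chernoff bound, the conditional probability that $\|\hat\beta^i-\beta^i\|\le s/4$ is therefore at most
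$$\mathbb P\{\chi_d^2\le d/8\}\le(e^{7/8}/8)^{d/2}<0.1.$$
So $\mathbb P\{\|\hat\beta^i-\beta^i\|>s/4\}\ge0.45$.

Combining the three bounds, with probability at least $1/4$ the event $\mathcal E$ holds and $\|\hat\beta^i-\hat\beta^i_{\rm OB}\|\ge s/8$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1n\sum_{i=1}^n\|\hat\beta^i-\hat\beta^i_{\rm OB}\|^2\Big]\ge\frac{s^2}{256}=\frac{R^2}{2304}.$$
Some choice of the atoms in $\mathcal E$ attains this bound. ∎
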